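# Stochastic dominance among identifying constraints for Bradley-Terry models

Claude

*Autonomous unpublished manuscript*

## Abstract

Among linear identifying constraints for the Bradley-Terry model, the sum constraint is known to minimize the total asymptotic variance of the estimated scores. We ask when one constraint is better than another for every symmetric norm of the error and at every confidence level. A constraint that is best in this sense exists if and only if the Fisher information is vertex-transitive. A reference constraint can be strictly improved unless deleting the reference object disconnects the design, and this exception cannot be removed. We describe an explicit simplex of improving constraints, which contains the sum constraint when the reference object is poorly connected. Finally, if all pairs of the $n$ objects carry comparable information, then every quantile of every symmetric norm of the error under the sum constraint is at most $1+O(1/n)$ times its value under any reference constraint.

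## 1. Introduction

In the Bradley-Terry model (Bradley and Terry, 1952), each of $n$ objects has a score $\beta_i^*$, and comparisons have independent outcomes with

$$\mathbb P(i\text{ beats }j)=\sigma(\beta_i^*-\beta_j^*),\qquad \sigma(t)=1/(1+e^{-t}).$$

Only differences of scores enter this formula, so a constraint $\alpha^\top\beta=0$ is imposed before scores are reported. The usual choices are a reference constraint, $\beta_r=0$, and the sum constraint, $\sum_i\beta_i=0$.

Wu, Junker and Niezink (2022) proved that the sum constraint uniquely minimizes the sum of the asymptotic variances of the maximum likelihood estimator (MLE). They also showed, with survey data, that a rarely compared reference object inflates the intervals of all other objects. Theirs is the closest earlier result, and it is the one that the survey of Fang et al. (2026) cites on the choice of constraint. Related work bounds the estimation error in terms of effective resistances (Hendrickx et al., 2019; Han et al., 2026), or summarizes uncertainty without a reference object (Firth and de Menezes, 2004).

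Total variance is only one measure of accuracy. A simultaneous confidence band depends on a quantile of the largest error, and one may equally care about the total absolute error or the five largest errors. In this paper, we ask which comparisons between constraints hold for all such criteria at once. Requirements of this kind go back to the peakedness comparisons of Proschan (1965) and the universal domination of Hwang (1985). To our knowledge, they have not been studied for identifying constraints.

Section 2 defines dominance and shows that the constraints dominating a given one form a convex set. Section 3 shows that the sum constraint dominates all others exactly when the Fisher information is vertex-transitive. Section 4 contains our main result: for a given design graph, a reference constraint is strictly dominated for all comparison frequencies if and only if the reference object is not a cut vertex. Section 5 bounds how much the sum constraint can lose to any reference constraint, and Section 6 works through a design with one rarely compared object.

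## 2. Dominance between constraints

Fix $n\ge3$. Let $P_{ij}$ be the limiting proportion of comparisons that involve the pair $\{i,j\}$. The *design graph* joins $i$ and $j$ when $P_{ij}>0$, and we assume throughout that it is connected. The Fisher information per comparison is

$$L=\sum_{i<j}c_{ij}(e_i-e_j)(e_i-e_j)^\top,\qquad c_{ij}=P_{ij}\,\sigma(\beta_i^*-\beta_j^*)\,\sigma(\beta_j^*-\beta_i^*).$$

Its kernel is $\operatorname{span}(\mathbf 1)$. We write $L^\dagger$ for its pseudoinverse.

We identify a constraint with a vector $\alpha\in\mathbb R^n$ scaled so that $\mathbf 1^\top\alpha=1$. The reference constraints are then the vectors $e_r$, and the sum constraint is $u=\mathbf 1/n$.

Let $V$ be the number of comparisons, and center $\beta^*$ to have sum zero. Under the sampling scheme of Wu et al. (2022, Theorem 3.5), the MLE under the sum constraint satisfies

$$\sqrt V(\hat\beta-\beta^*)\xrightarrow{d}X\sim\mathcal N(0,L^\dagger).$$

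Under the constraint $\alpha$, the MLE is $\hat\beta-(\alpha^\top\hat\beta)\mathbf 1$ and it estimates $\beta^*-(\alpha^\top\beta^*)\mathbf 1$. Its scaled error therefore converges in distribution to

$$Z^\alpha=X-(\alpha^\top X)\mathbf 1 .$$

For any two constraints, $Z^\alpha=Z^\gamma-(\alpha^\top Z^\gamma)\mathbf 1$. Since $\mathbf 1^\top X=0$,

$$\mathbb E\|Z^\alpha\|_2^2=\operatorname{Tr}(L^\dagger)+n\,\alpha^\top L^\dagger\alpha. \tag{1}$$

On the set of constraints, this function is strictly convex and is minimized at $u$. This is the optimality theorem of Wu et al. (2022).

A norm $N$ on $\mathbb R^n$ is *symmetric* if it is invariant under signed permutations, that is, under permutations and sign changes of the coordinates. Examples are the $\ell_p$ norms and the sum of the $k$ largest absolute coordinates. A symmetric norm is nondecreasing in the absolute value of each coordinate.

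**Definition 2.1.** The constraint $\alpha$ *dominates* $\gamma$ if

$$\mathbb P\{N(Z^\alpha)\le t\}\ \ge\ \mathbb P\{N(Z^\gamma)\le t\}$$

for every symmetric norm $N$ and every $t>0$. It dominates *strictly* if, in addition, $\gamma$ does not dominate $\alpha$. A constraint is *admissible* if no constraint strictly dominates it.

These notions refer to a given $L$, and are unchanged if $L$ is multiplied by a positive constant. The following lemma collects four standard facts. Its proof is in Appendix A.

**Lemma 2.2.**

1. *On the hyperplane $\alpha^\perp$, the vector $Z^\alpha$ has density $C\|\alpha\|_2^{-1}\exp(-z^\top Lz/2)$, where $C$ does not depend on $\alpha$.*
2. *For a nonempty proper subset $O$ of the objects, the submatrix $L_{OO}$ is positive definite and its inverse has nonnegative entries. The $(i,j)$ entry of the inverse is positive if and only if $i$ and $j$ are joined by a path inside $O$.*
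3. *If $\alpha$ dominates $\gamma$, then $\mathbb EF(Z^\alpha)\le\mathbb EF(Z^\gamma)$ for every convex $F:\mathbb R^n\to[0,\infty)$ that is invariant under signed permutations.*
4. *(Anderson, 1955.) Let $U$ be a centered, possibly singular, normal vector, and let $K=-K$ be closed and convex. Then $\mathbb P(U+\lambda v\in K)\ge\mathbb P(U+v\in K)$ for every vector $v$ and every $|\lambda|\le1$.*

We also use the log-concave form of the theorem of Busemann (1949), which rests on work of Ball (1988) and Kim et al. (2011). If $f$ is an even, integrable, log-concave function on $\mathbb R^n$ that is positive near the origin, then

$$a\ \longmapsto\ \|a\|_2\Big/\int_{a^\perp}f, \tag{2}$$

extended by zero at the origin, is a norm (Cordero-Erausquin et al., 2015, Theorem 3.3). Those authors apply (2) to shadow systems of convex sets, and their argument gives the following statement in our setting.

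**Proposition 2.3.** *For every norm $N$ and every $t>0$, the function $\alpha\mapsto1/\mathbb P\{N(Z^\alpha)\le t\}$ is convex. Consequently, the constraints that dominate a given constraint form a convex set.*

*Proof.* Take $f(z)=C\exp(-z^\top Lz/2)\,1\{N(z)\le t\}$. By Lemma 2.2(1), the function in question is the restriction of the norm (2) to the set $\{\mathbf 1^\top\alpha=1\}$. The constraints dominating $\gamma$ form an intersection of sublevel sets of such functions. ∎

## 3. Existence of a uniformly best constraint

Let $\Gamma$ be the group of permutation matrices $\pi$ with $\pi^\top L\pi=L$. We call $L$ *vertex-transitive* if $\Gamma$ can map any object to any other. This holds, for example, when the scores are equal and the comparisons are spread evenly over all pairs, or over the edges of a cycle.

**Theorem 3.1.** *There is a constraint that dominates all constraints if and only if $L$ is vertex-transitive. It is then the sum constraint.*

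*Proof.* Suppose that $L$ is vertex-transitive, and let $\alpha$ be any constraint. For $\pi\in\Gamma$, the vector $\pi X$ has the law of $X$, so $Z^{\pi\alpha}$ has the law of $\pi Z^\alpha$. Hence $\pi\alpha$ dominates $\alpha$. By transitivity, the average of $\pi\alpha$ over $\Gamma$ is $u$. Proposition 2.3 shows that $u$ dominates $\alpha$. (Aliev (2008) combined Busemann's theorem with symmetry in a similar way for sections of the cube.)

Conversely, suppose that some constraint dominates all constraints. By (1) and Lemma 2.2(3), it is $u$. For $y\in\mathbb R^n$, define

$$F_y(z)=\sum_g\exp(z^\top gy),$$

where $g$ ranges over all signed permutation matrices. This function is convex and invariant, so $\mathbb EF_y(Z^\alpha)$ is minimized at $\alpha=u$.

Let $\delta\perp\mathbf 1$ and put $v=L^\dagger\delta$, which is an arbitrary vector orthogonal to $\mathbf 1$. For $x\in\mathbb R^n$,

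$$\operatorname{Var}(x^\top Z^{u+s\delta})=x^\top L^\dagger x-2s(\mathbf 1^\top x)(v^\top x)+O(s^2).$$

Differentiating $\mathbb EF_y(Z^{u+s\delta})$ at $s=0$ therefore gives

$$\sum_g(\mathbf 1^\top gy)(v^\top gy)\exp\!\big(y^\top g^\top L^\dagger g\,y/2\big)=0\qquad\text{for all }y. \tag{3}$$

Choose $y$ so that $\mathbf 1^\top y\neq0$ and so that distinct matrices $g^\top L^\dagger g$ give distinct values of the quadratic form at $y$. Such $y$ are dense. Replace $y$ by $\tau y$ in (3) and divide by $\tau^2$. The functions $\tau\mapsto e^{q\tau^2/2}$ with distinct $q$ are linearly independent, so

$$\sum_{g:\ g^\top L^\dagger g=L^\dagger}(\mathbf 1^\top gy)(v^\top gy)=0 .$$

Each $g$ in this sum preserves the kernel of $L^\dagger$, so $g\mathbf 1=\pm\mathbf 1$. The sum thus runs exactly over $g=\pm\pi$ with $\pi\in\Gamma$, and equals $2(\mathbf 1^\top y)\sum_{\pi\in\Gamma}v^\top\pi y$. By density, $\sum_{\pi\in\Gamma}\pi^\top v=0$ for every $v\perp\mathbf 1$.

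Let $O$ be an orbit of $\Gamma$, with indicator vector $\mathbf 1_O$. The vector $v=\mathbf 1_O-|O|u$ is orthogonal to $\mathbf 1$ and fixed by $\Gamma$, so it must vanish. Hence $O$ contains every object. ∎

Outside this symmetric case, every constraint is beaten by another one for some norm and some level. Nevertheless, the next section shows that reference constraints can usually be ruled out without choosing a criterion.

## 4. Admissibility of the reference constraint

Fix a reference object $r$, and write

$$Y=Z^{e_r},\qquad G=\operatorname{Var}(Y).$$

Then $Y_r=0$, and by Lemma 2.2(1) the remaining coordinates $Y_{-r}$ have covariance matrix $(L_{-r,-r})^{-1}$. Up to the factor $V$, the matrix $G$ is estimated by the covariance matrix reported for a fit with reference $r$.

We call $r$ a *cut object* if deleting it disconnects the design graph. By Lemma 2.2(2), all entries of $G$ are nonnegative, and

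$$r\text{ is not a cut object}\iff G_{ij}>0\ \text{ for all }i,j\ne r. \tag{4}$$

Our analysis uses the fact that $L$ has nonpositive off-diagonal entries. For a normal vector with a precision matrix of this kind, the signs of the coordinates, given their absolute values, follow a ferromagnetic Ising model; see Lupu and Werner (2016). The next lemma is a form of the resulting reflection principle. Related couplings appear in Sznitman (2015) and Cohen-Alloro and Peled (2017). We give a proof in Appendix B. Inequalities between vectors are coordinatewise.

**Lemma 4.1.** *Let $B$ be positive definite with nonpositive off-diagonal entries, and let the vectors $m$ and $v$ satisfy $m\ge0$ and $Bv\ge0$. Then there is a coupling of $T^+\sim\mathcal N(m+v,B^{-1})$ and $T^-\sim\mathcal N(m-v,B^{-1})$ in which $|T_i^-|\le|T_i^+|$ for all $i$.*

We first move part of the weight from $r$ to a single other object. For such a move, an ordering of the individual variances turns out to imply an ordering of the whole vector of absolute errors.

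**Theorem 4.2.** *Let $j\ne r$, $0<\theta\le1$ and $\alpha=(1-\theta)e_r+\theta e_j$. Let $O$ be the set of objects other than $r$ and $j$. The following are equivalent.*

1. *$\operatorname{Var}(Z_i^\alpha)\le\operatorname{Var}(Y_i)$ for all $i\in O$.*
2. *$\theta\le2G_{ij}/G_{jj}$ for all $i\in O$.*
3. *There is a coupling of $Y$ with a copy $Z$ of $Z^\alpha$ in which, almost surely,*

$$|Z_r|+|Z_j|=|Y_j|\qquad\text{and}\qquad|Z_i|\le|Y_i|\ \text{ for all }i\in O .$$

*When these conditions hold, $\alpha$ dominates $e_r$.*

*Proof.* We have $Z^\alpha=Y-\theta Y_j\mathbf 1$, so $\operatorname{Var}(Z_i^\alpha)=G_{ii}-2\theta G_{ij}+\theta^2G_{jj}$. Thus the first two conditions are equivalent. The third clearly implies the first.

Assume the second condition. Put $B=L_{OO}$ and $c_{Oj}=(c_{ij})_{i\in O}$, and define $c_{Or}$ likewise. Given $Y_j=y$,

$$Y_O\sim\mathcal N(yh,\,B^{-1}),\qquad Z_O^\alpha\sim\mathcal N\big(y(h-\theta\mathbf 1),\,B^{-1}\big).$$

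The regression vector $h$ can be computed from the precision matrix or from the covariance matrix:

$$h=B^{-1}c_{Oj},\qquad h_i=G_{ij}/G_{jj}. \tag{5}$$

Set

$$m=|y|\,(h-\tfrac\theta2\mathbf 1),\qquad v=\tfrac\theta2|y|\,\mathbf 1 .$$

Then $m\ge0$ by assumption, and $Bv\ge0$ because $B\mathbf 1=c_{Or}+c_{Oj}$. Take $T^\pm$ from Lemma 4.1. The vectors $\operatorname{sign}(y)T^+$ and $\operatorname{sign}(y)T^-$ have the two conditional laws above. Use them as $Y_O$ and $Z_O$, and put $Z_r=-\theta y$ and $Z_j=(1-\theta)y$. This is the required coupling.

Finally, list the coordinates in the order $(r,j,O)$. For a symmetric norm $N$, in this coupling,

$$N(Z)\le N\big(\theta y,(1-\theta)y,Y_O\big)\le\theta N(y,0,Y_O)+(1-\theta)N(0,y,Y_O)=N(Y).$$

Hence $\alpha$ dominates $e_r$. ∎

The largest weight that Theorem 4.2 allows us to move to object $j$ is

$$\theta_j=\min\Big\{1,\ \min_{i\ne r,j}\frac{2G_{ij}}{G_{jj}}\Big\}.$$

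We can now state the main result.

**Theorem 4.3.**

1. *Suppose that $r$ is not a cut object. Then every $\theta_j$ is positive, and $e_r$ is dominated by every constraint $\alpha\ge0$ with*

$$\sum_{j\ne r}\frac{\alpha_j}{\theta_j}\le1. \tag{6}$$

   *The dominance is strict if this sum lies in $(0,1)$. In particular, $e_r$ is inadmissible.*

2. *Suppose that $r$ is a cut object. Then, for any $\beta^*$, there are comparison frequencies with the same design graph for which no other constraint dominates $e_r$.*

*Proof.* For the first part, positivity follows from (4). By Theorem 4.2, each constraint $\gamma_j=(1-\theta_j)e_r+\theta_je_j$ dominates $e_r$. Let $\lambda$ be the sum in (6). Then

$$\alpha=(1-\lambda)e_r+\sum_{j\neq r}\frac{\alpha_j}{\theta_j}\gamma_j$$

is a convex combination, so $\alpha$ dominates $e_r$ by Proposition 2.3.

If $0<\lambda<1$, write $\alpha=(1-\lambda)e_r+\lambda\gamma$. Here $\gamma\ne e_r$ is a convex combination of the $\gamma_j$, so it dominates $e_r$ and its total variance is at most that of $e_r$. Strict convexity of (1) gives $\mathbb E\|Z^\alpha\|_2^2<\mathbb E\|Y\|_2^2$. By Lemma 2.2(3), $e_r$ does not dominate $\alpha$.

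For the second part, split the objects other than $r$ into nonempty sets $A_1$ and $A_2$ with no edge between them and with $k=|A_2|-|A_1|\ge0$. Multiply the frequencies of all pairs meeting $A_1$ by $\varepsilon>0$. Renormalizing the frequencies only rescales $L$, so we omit that step. The matrix $G$ is block diagonal. Its $A_1$ block is proportional to $1/\varepsilon$, and its $A_2$ block does not depend on $\varepsilon$. We can therefore fix $\varepsilon$ so small that

$$M=\max_i\,(\mathbf 1+ke_i)^\top G(\mathbf 1+ke_i)=\mathbf 1^\top G\mathbf 1+\max_i\big\{2k(G\mathbf 1)_i+k^2G_{ii}\big\}$$

is attained at some $a\in A_1$.

Consider the symmetric norm

$$N(z)=\|z\|_1+k\|z\|_\infty=\max_{x\in\mathcal X}x^\top z,$$

where $\mathcal X$ consists of the vectors obtained from some $\mathbf 1+ke_i$ by changing signs. Since $G$ has nonnegative entries, $\operatorname{Var}(x^\top Y)\le M$ for every $x\in\mathcal X$. Writing $\bar\Phi$ for the standard normal tail probability, we obtain

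$$\mathbb P\{N(Y)>t\}\le n2^n\,\bar\Phi(t/\sqrt M). \tag{7}$$

Now let $\alpha\ne e_r$ be any constraint, and take

$$x^\pm=\mathbf 1_{A_1}+ke_a-\mathbf 1_{A_2}\pm e_r\ \in\mathcal X .$$

The choice of $k$ gives $\mathbf 1^\top x^\pm=\pm1$. Since $Y_r=0$, the variable $S=(x^\pm)^\top Y$ is the same for both signs, and the block structure gives $\operatorname{Var}(S)=M$. Hence

$$(x^\pm)^\top Z^\alpha=S\mp\alpha^\top Y .$$

The variances of these two variables average to $M'=M+\operatorname{Var}(\alpha^\top Y)$. We have $M'>M$, because $\alpha_{-r}\neq0$ and $Y_{-r}$ is nonsingular. Therefore

$$\mathbb P\{N(Z^\alpha)>t\}\ge\bar\Phi(t/\sqrt{M'}),$$

which exceeds the bound (7) for large $t$. So $\alpha$ does not dominate $e_r$. ∎

Each $\theta_j$ is continuous in $\beta^*$. If $r$ is not a cut object, a single constraint therefore strictly dominates $e_r$ for all $\beta^*$ in any prescribed bounded set.

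The next corollary gives conditions under which the simplex (6) is large. Let $R_{ij}=\operatorname{Var}(X_i-X_j)$ be the asymptotic variance of an estimated score difference. It does not depend on the constraint.

**Corollary 4.4.**

1. *If $R_{ij}\le R_{ir}$ for all $i,j\ne r$, then every constraint $\alpha\ge0$ dominates $e_r$, and the sum constraint does so strictly.*
2. *If $c_{ir}\le\rho\,c_{ij}$ for all distinct $i,j\ne r$, where $\rho\ge1$, then every constraint $\alpha\ge0$ with $\alpha_r\ge(\rho-1)/(\rho+1)$ dominates $e_r$.*

*Proof.* We have $R_{ir}=G_{ii}$ and $R_{ij}=G_{ii}-2G_{ij}+G_{jj}$. So the first hypothesis says that every $\theta_j$ equals $1$. The sum in (6) is then $1-\alpha_r$, which is $1-1/n$ for $\alpha=u$.

Under the second hypothesis, (5) and Lemma 2.2(2) give $\mathbf 1-h=B^{-1}c_{Or}\le\rho h$. Thus $\theta_j\ge2/(1+\rho)$, and the sum in (6) is at most $(1-\alpha_r)(1+\rho)/2\le1$.

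In both cases $r$ is not a cut object, by (4), and Theorem 4.3 applies. ∎

For the largest absolute error, which determines the coverage of a simultaneous band of constant width, even cut objects are no exception.

**Proposition 4.5.** *Let $r$ be any object. Put $w_r=0$ and $w_j=c_{rj}/L_{rr}$ for $j\neq r$, and let $\alpha=(e_r+w)/2$. Then*

$$\mathbb P\{\|Z^\alpha\|_\infty\le t\}>\mathbb P\{\|Y\|_\infty\le t\}\qquad\text{for every }t>0.$$

*Proof.* Let $\xi=w^\top Y$. The identity $L_{-r,-r}\mathbf 1=L_{rr}w_{-r}$ gives $\operatorname{Cov}(Y_i,\xi)=\operatorname{Var}(\xi)=1/L_{rr}$ for all $i\ne r$. Hence

$$Y_{-r}=U+\xi\mathbf 1,\qquad\operatorname{Var}(\xi)=1/L_{rr}, \tag{8}$$

where $U$ is centered normal, independent of $\xi$, and satisfies $w_{-r}^\top U=0$. The last property implies $\|U+s\mathbf 1\|_\infty\ge|s|$ for every $s$. Since $Z^\alpha=(-\xi/2,\ U+\xi\mathbf 1/2)$, it follows that $\|Z^\alpha\|_\infty=\|U+\xi\mathbf 1/2\|_\infty$.

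Conditioning on $\xi$ and applying Lemma 2.2(4) gives the weak inequality. When $t<|\xi|<2t$, the conditional probability is zero for $Y$ and positive for $Z^\alpha$. So the inequality is strict. ∎

## 5. The sum constraint against an arbitrary reference

The sum constraint need not dominate a well-connected reference, as we will see in Section 6. The following theorem limits its loss, uniformly over norms and levels. Keep the notation of Section 4, and let

$$H_i=\sum_jG_{ij}>0\quad(i\ne r),\qquad\Delta_r=\frac{H_+-H_-}{H_++H_-},$$

where $H_+$ and $H_-$ are the largest and smallest of the $H_i$.

**Theorem 5.1.** *For every design, every object $r$, every symmetric norm $N$ and every $t>0$,*

$$\mathbb P\{N(Z^u)\le\kappa_rt\}\ \ge\ \mathbb P\{N(Z^{e_r})\le t\},\qquad\text{where }\ \kappa_r=\frac n{n-1}+\Delta_r .$$

*If all pairs are compared and $\max_{i<j}c_{ij}\le\rho\min_{i<j}c_{ij}$, then for every $r$,*

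$$\kappa_r\le1+\frac1{n-1}+\frac{\rho-1}{2n+\rho-1}. \tag{9}$$

*Proof.* List coordinate $r$ first, and let $\zeta=u^\top Y$, so that $Z^u=Y-\zeta\mathbf 1$. We begin with two deterministic inequalities.

The average of the $n$ cyclic shifts of $Y$ is $\zeta\mathbf 1$. Hence

$$|\zeta|\,N(\mathbf 1)\le N(Y). \tag{10}$$

Next, for each object $j$, including $j=r$, exchange coordinates $r$ and $j$ of $Y$. Since $Y_r=0$, the average of these $n$ vectors is $(\zeta,\frac{n-1}nY_{-r})$, whose norm is therefore at most $N(Y)$. By homogeneity and monotonicity,

$$N(\zeta,Y_{-r})\le\frac n{n-1}N(Y). \tag{11}$$

Now regress $Y_{-r}$ on $\zeta$:

$$Y_{-r}=U+\zeta b,\qquad b_i=\frac{nH_i}{\sum_{j\ne r}H_j},$$

where $U$ is centered normal and independent of $\zeta$. The $b_i$ are positive and $\max_ib_i>1$. Thus $\mu=2/(\max_ib_i+\min_ib_i)$ satisfies

$$|1-\mu|<1,\qquad\|\mu b-\mathbf 1\|_\infty=\Delta_r .$$

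Condition on $\zeta=s$. By (10), the event $N(Y)\le t$ is impossible unless $|s|N(\mathbf 1)\le t$, so we may assume this inequality. The set

$$K=\Big\{x\in\mathbb R^{n-1}:N(s,x)\le\frac{nt}{n-1}\Big\}$$

is closed and convex, and $K=-K$. By (11) and Lemma 2.2(4),

$$\mathbb P\{N(Y)\le t\mid\zeta=s\}\le\mathbb P(U+sb\in K)\le\mathbb P\big(U+(1-\mu)sb\in K\big).$$

On the last event, the decomposition

$$Z^u=\big(-s,\ U+(1-\mu)sb\big)+s\,\big(0,\ \mu b-\mathbf 1\big)$$

gives

$$N(Z^u)\le\frac{nt}{n-1}+\Delta_r|s|N(\mathbf 1)\le\kappa_rt .$$

Integrating over $s$ proves the first claim.

For (9), the equation $L_{-r,-r}H=\mathbf 1$ reads

$$\sum_{j\ne r,i}c_{ij}(H_i-H_j)+c_{ir}H_i=1\qquad(i\ne r).$$

Let $c=\min_{i<j}c_{ij}$. Evaluating this equation where $H_i$ is largest and where it is smallest gives

$$\sum_{j\ne r}(H_+-H_j)+H_+\ \le\ \frac1c\ \le\ \sum_{j\ne r}(H_--H_j)+\rho H_- .$$

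Hence $nH_+\le(n-1+\rho)H_-$, which is equivalent to (9). ∎

For instance, if pairs are sampled uniformly and the scores span an interval of length $D$, we can take $\rho=\cosh^2(D/2)$. With $n=100$ and $D=4$, this gives $\kappa_r<1.08$. Every error quantile under the sum constraint then exceeds the corresponding quantile under any reference constraint by less than 8%, whatever the symmetric norm.

## 6. Example: a rarely compared object

Suppose that one object $o$ is compared less often than the rest. After rescaling $L$, let $c_{ij}=1$ for pairs that avoid $o$, and let $c_{oj}=\varepsilon\le1$.

If $o$ is the reference, Corollary 4.4(2) applies with $\rho=1$. Every nonnegative constraint dominates $e_o$, including the sum constraint and all other reference constraints.

If the reference is some $r\ne o$, the sum constraint can be much worse. As $\varepsilon\to0$, we have $G_{oo}\ge1/L_{oo}\to\infty$. For $i\ne o,r$ we have $G_{ii}\le1$, because $L_{-r,-r}-\operatorname{diag}(c_{jr})_{j\neq r}$ is positive semidefinite. With $\eta$ standard normal, it follows that

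$$\frac{Z^{e_r}}{\sqrt{G_{oo}}}\xrightarrow{d}\eta\,e_o,\qquad\frac{Z^u}{\sqrt{G_{oo}}}\xrightarrow{d}\eta\,(e_o-u).$$

Since $\|e_o-u\|_1=2-2/n$, each quantile of the total absolute error is in the limit $2-2/n$ times as large under the sum constraint. The factor in Theorem 5.1 is always below $2+1/(n-1)$, so in this limit it is sharp up to $O(1/n)$.

The reference constraint $e_r$ is still inadmissible. For $j\ne o,r$, we have $c_{Oj}=c_{Or}$, so (5) gives $h=\mathbf 1/2$ and $\theta_j=1$. By Theorem 4.3, the constraint

$$\sum_{i\ne o}\beta_i=0$$

strictly dominates $e_r$ for every $\varepsilon$. In this design, leaving the rarely compared object out of the sum gives a single constraint that dominates all $n$ reference constraints.

In the survey analyzed by Wu et al. (2022), the default reference activity took part in 8 comparisons. Its diagonal entry in the observed information matrix is therefore at most $8/4=2$. By (8), every score difference involving it has estimated variance at least $1/2$. Corollary 4.4(1) thus applies to the fitted model provided that each difference between two other activities has a standard error of at most $1/\sqrt2$. We have not reanalyzed those data, but this condition can be read from the fitted covariance matrix.

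## 7. Discussion

We have separated two claims that are both supported by a comparison of total variances. The claim that the sum constraint is best depends on the criterion, except when the information is vertex-transitive. The claim that a reference constraint should be replaced holds for all symmetric norms and all levels at once, whenever the reference is not a cut object. The replacement may have to give little weight to poorly measured objects, and (6) specifies weights that suffice.

All our statements concern the limiting normal distribution with $n$ fixed. The proofs use only that the information matrix is the Laplacian of a connected weighted graph, so they also apply to the Thurstone-Mosteller model.

One case is left open. For fixed $\rho>1$ and large $n$, Theorem 5.1 shows that the sum constraint dominates every reference constraint up to a factor $1+O(1/n)$. We do not know whether this factor can be replaced by $1$.

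## Appendix A. Proof of Lemma 2.2

(1) On $\mathbf 1^\perp$, the density of $X$ is proportional to $\exp(-x^\top Lx/2)$. The orthogonal projection onto $\mathbf 1^\perp$ maps $\alpha^\perp$ bijectively onto $\mathbf 1^\perp$, sends $Z^\alpha$ to $X$, and preserves $z^\top Lz$. It multiplies $(n-1)$-dimensional volume by the cosine of the angle between $\alpha$ and $\mathbf 1$, which is $1/(\sqrt n\|\alpha\|_2)$. The claim follows by a change of variables.

(2) A nonzero vector supported on $O$ is not a multiple of $\mathbf 1$, so $L_{OO}$ is positive definite. If $s$ exceeds its largest eigenvalue, then

$$L_{OO}^{-1}=s^{-1}\sum_{k\ge0}(I-L_{OO}/s)^k .$$

The matrix $I-L_{OO}/s$ has nonnegative entries, and its positive off-diagonal entries correspond to the edges inside $O$. Both assertions about the inverse follow.

(3) A sublevel set of $F$ is closed, convex and invariant under signed permutations. If it contains some $z\ne0$, then averaging over sign changes and permuting shows that it contains every $\pm\|z\|_\infty e_i$. It is therefore a subset of $\{0\}$, the whole space, or the unit ball of a symmetric norm. Since $Z^\alpha$ and $Z^\gamma$ are almost surely nonzero, $\mathbb P\{F(Z^\alpha)>t\}\le\mathbb P\{F(Z^\gamma)>t\}$ in each case. Integrate over $t\geq0$.

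(4) Write $U=A\eta$ with $\eta$ a standard normal vector. The function $(x,\lambda)\mapsto1\{Ax+\lambda v\in K\}\exp(-\|x\|_2^2/2)$ is log-concave. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\lambda\mapsto\mathbb P(U+\lambda v\in K)$ is log-concave. It is also even, and hence nonincreasing in $|\lambda|$. ∎

## Appendix B. Proof of Lemma 4.1

We use the following theorem of Holley (1974). Let $p_+$ and $p_-$ be strictly positive probability mass functions on $\{-1,1\}^d$ such that

$$p_+(s\vee s')\,p_-(s\wedge s')\ge p_+(s)\,p_-(s')\qquad\text{for all }s,s', \tag{12}$$

where $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum. Then $S^+\sim p_+$ and $S^-\sim p_-$ can be coupled so that $S^-\le S^+$.

Let $W^\pm\sim\mathcal N(\pm v,B^{-1})$. Since $W^-$ has the law of $-W^+$, the two vectors of absolute values have the same law. Draw one vector $a$ from this law. The density of $W^\pm$ is proportional to $\exp(-z^\top Bz/2\pm z^\top Bv)$. Given the absolute values $a$, the signs of $W^\pm$ therefore have mass function

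$$p_\pm(s)\propto\exp\Big(\sum_{i<k}J_{ik}s_is_k\pm\sum_if_is_i\Big),$$

where $J_{ik}=-B_{ik}a_ia_k\ge0$ and $f_i=a_i(Bv)_i\ge0$.

For any sign vectors $s$ and $s'$,

$$(s\vee s')_i(s\vee s')_k+(s\wedge s')_i(s\wedge s')_k\ge s_is_k+s_i's_k'$$

and

$$(s\vee s')_i-(s\wedge s')_i\ge s_i-s_i' .$$

The normalizing constants are the same on both sides of (12), so these inequalities imply (12).

Choose ordered signs $S^-\le S^+$ by Holley's theorem. The ordered couplings form a nonempty compact polytope, and taking its point of least Euclidean norm makes the choice measurable in $(a,v)$. Set $W_i^\pm=a_iS_i^\pm$ and $T^\pm=m+W^\pm$. These vectors have the required laws, and

$$(T_i^+)^2-(T_i^-)^2=2m_ia_i(S_i^+-S_i^-)\ge0 .\qquad∎$$
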